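\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Obf}{\mathcal O}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prior}{\operatorname{Prior}}
\newcommand{\Nature}{\operatorname{Nature}}
\newcommand{\Avg}{\operatorname{Average}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\negl}{\operatorname{negl}}
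\newcommand{\pp}{\mathsf{pp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Nearly Tight Computational Barrier to\\ Bayesian Extraction Safety, from Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kaplan, Mansour, Nissim, and Stemmer showed that, under the Tardos prior, releasing $d$ marginals while preventing reconstruction does not require the $\sqrt d$ rows that differential privacy requires. Assuming indistinguishability obfuscation and one-way functions, we show that efficient mechanisms cannot achieve this for all efficiently samplable priors. For every constant $\eta>0$, error $\alpha\le1/18$, and dataset size $\alpha^{-2}\le n\le d^{1/2-\eta}/\alpha$, we generate a random prior together with an efficient attacker that sees only the release. Every efficient accurate mechanism, even one given the code of both, exposes a high-entropy row verbatim. The exponent $1/2$ is optimal for such rows, while an inefficient mechanism is safe under the same priors with $O(\log(d)/\alpha^2)$ rows. Our main tool is an analogue of Hoeffding's inequality for obfuscated programs.
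\end{abstract}

\section{Introduction}

\citet{BUV14} used fingerprinting codes \citep{BS98,Tardos03} to show that differentially private release of the $d$ column averages of a dataset requires about $\sqrt d$ rows. \citet{KMNS25} observed that the attacker in this argument starts with a great deal of knowledge. It holds a list of candidate rows, and only has to decide which of them were used. They proposed {\em Bayesian extraction safety}, in which the data distribution is drawn from a prior and the attacker, knowing that prior, has to produce a row. Under the Tardos prior they proved that the exact average is safe, and that a slightly noisy average prevents exact reconstruction even with limited side information. Neither result needs polynomially many rows in $d$.

These mechanisms are efficient, but the guarantee concerns one prior. It is natural to ask how far it extends.

\begin{tcolorbox}[boxrule=1pt]
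\begin{center}
Suppose that the attacker knows only the prior, and that the mechanism knows everything the attacker knows. Can an efficient mechanism always prevent reconstruction with far fewer than $\sqrt d$ rows?
\end{center}
\end{tcolorbox}

We give a negative answer, assuming indistinguishability obfuscation (iO) and one-way functions. There are two parts.
\begin{enumerate}
\item We generate priors under which the fingerprinting bound returns for efficient mechanisms, with nearly the same exponent, as a {\em reconstruction} attack. Inefficient mechanisms avoid the attack with logarithmically many rows.
\item To obtain the right exponent, we prove that iO hides any branch of a program that is taken only when a sum of bounded functions of independent secrets deviates far from its mean.
\end{enumerate}

\subsection{Existing attacks and the knowledge they use}

The tracing attack of \citet{DSSUV15} receives a candidate row and at least one reference sample from the population. \citet{HSU25} study how many reference samples such attacks need. \citet{LD26} turn membership inference into reconstruction, and recover a constant fraction of the training set of a sample-optimal linear convex learner. For distributions of exponential support they use dimension at least $n^8$. Their attacker is given the parameters of the data distribution, or samples from it. In all these attacks, the attacker holds information that the mechanism lacks.

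The closest model to ours is the balanced adversary of \citet{NST23}, who prove a computational lower bound for adaptive data analysis with an analyst that does not know the distribution. Their analyst is interactive and keeps its coins secret. Ours is a public deterministic circuit, applied once to the answers to $d$ fixed queries. Other cryptographic lower bounds for private data release use very large query families or require synthetic data as output \citep{DNRRV09,UV11,BZ14}. We consider one-way marginals with numerical answers, for which nearly optimal differentially private mechanisms are efficient.

\subsection{Warmup: The prior can send a message to the attacker}

An accurate mechanism must reveal every column on which all rows agree. The prior can therefore use such columns as a {\em header} that is delivered to the attacker. (\citet{NST23} deliver a public key in a similar way.) The following example is only for motivation.

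\begin{example}\label{ex:commit}
Generate a Tardos codebook from a short seed, and put a commitment to the seed in the header. An unbounded attacker opens the commitment and runs the usual tracing attack. An efficient mechanism learns nothing from the header. An unbounded mechanism, however, can open it too, and then release the population mean, which says nothing about the particular sample.
\end{example}

Here the attacker wins by outcomputing the mechanism, so the example is weak evidence that rows can be extracted. We want an attacker of fixed polynomial size, which the mechanism may inspect and run. The usual tracing rule is a poor candidate. It depends on the population mean, so a mechanism that probes it may learn that mean and release it.

We use the nearest-codeword rule instead, as in the traceability codes of \citet{CFN94}. Write rows as $\pm1$ vectors, and let $\bar x$ be the average of the dataset. Under the Tardos prior, a row outside the dataset has conditional mean $\frac{n}{n+2}\bar x$. So when a query is well correlated with some row, the most correlated row should be a {\em member}, provided that $d\gg n^2$. The mechanism can then predict the decoder's answers from its own dataset, and gains nothing by running it.

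\subsection{Our lower bound: publishing the attacker does not help}

\begin{theorem}[Informal; see Section~\ref{sec:main}]\label{thm:intro}
Assume iO and one-way functions. Fix $\eta>0$, and let $\alpha\le1/18$ and $\alpha^{-2}\le n\le d^{1/2-\eta}/\alpha$. An efficient randomized setup outputs a sampler for a prior and an attacker circuit, with the following properties.
\begin{enumerate}
\item Consider any efficient mechanism that receives both circuits and the dataset. Except with negligible probability, if its release has error at most $\alpha$ then the attacker, given only the release, outputs a row of the dataset.
\item The attacker's output is within Hamming distance $d/25$ of a row of a fresh dataset with only negligible probability.
\item If $n\ge\ln(4d/\delta)/(2\alpha^2)$, an inefficient mechanism with error $\alpha$ is $(0,\delta)$-Bayesian extraction-safe under this prior, for every reconstruction relation.
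\end{enumerate}
\end{theorem}

The attack does not select from a short list of candidates. Each row has $k=d^{\Omega(1)}$ bits of min-entropy even given the data distribution and all other rows. We can also make $k$ larger. The attack then works for $\alpha^{-2}\le n\le d^{-\eta}\sqrt{d/k}/\alpha$, whereas Gaussian noise prevents exact reconstruction under every such prior with $\tilde O(\sqrt{d/k}/\alpha)$ rows. The bound is thus tight in $d$, $k$, and $\alpha$, up to $d^\eta$ and logarithmic factors.

The setup matters for tightness. The mechanism gets the code of the prior, but not the coins that generated this code. For a single fixed prior, on which the mechanism may depend non-uniformly, we prove only a bound of $d^{\Omega(1)}$ (Theorem~\ref{thm:nosetup}).

\subsection{Hiding large deviations}

The warmup concerns a mechanism that only {\em runs} the decoder. We must handle one that reads its obfuscated code. The decoder and its simulation differ on exponentially many inputs, and iO promises nothing directly about such a pair. A simple instance of the difficulty is the function $v\mapsto[\ip{r}{v}\ge\theta]$ for uniform $r\in\{\pm1\}^\ell$. Is its obfuscation indistinguishable from that of the zero function?

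The stronger notion of obfuscation of \citet{BCKP14} gives this essentially by definition. With iO alone, the natural route is to decode a secret from any accepted input and compare it with a hidden point, in the spirit of \citet{DS05} and \citet{WZ17}. The best efficiently list-decodable binary codes that we know of have rate about $\rho^3$ at correlation $\rho$ \citep{GR08}. This route therefore stops near $\theta=\ell^{2/3}$, which corresponds to $n\approx d^{1/3}$.

Theorem~\ref{thm:hoeffding} reaches $\theta=\ell^{1/2+\eta}$. We split the coordinates into random blocks, as \citet{Lipton94} did to spread adversarial errors. If the correlation of $v$ with $r$ is spread over many blocks, decoding is easy. Otherwise, $v$ causes a large deviation with respect to the {\em random partition}. This is an instance of the same problem with fewer variables, and we dispose of it by induction.

\section{Preliminaries}

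The following definition is a Bayesian version of the Narcissus resiliency of \citet{CKMMNST25}.

\begin{definition}[\citet{KMNS25}]\label{def:safe}
Let $\Prior$ be a distribution over distributions of datasets. Draw $\Nature\leftarrow\Prior$, and then independent datasets $S,T\leftarrow\Nature$. A mechanism $\M$ is {\em $(\eps,\delta)$-Bayesian extraction-safe} for relations $(R,\hat R)$ if, for every attacker $\A$, the output $z\leftarrow\A(\M(S))$ satisfies
$$\Pr[R(S,z)=1]\le e^\eps\Pr[\hat R(T,z)=1]+\delta.$$
We abbreviate this to {\em safe}, and name only one relation when $R=\hat R$.
\end{definition}

Datasets have $n$ rows in $\{0,1\}^d$. Let $R_\gamma(S,z)=1$ if $z$ is within Hamming distance $\gamma d$ of a row of $S$. A release $y\in[0,1]^d$ is {\em $\alpha$-accurate} if $\|y-\Avg(S)\|_\infty\le\alpha$. \citet{KMNS25} also give definitions with side information and a surprisal parameter $\xi$. For empty side information and $\xi\le1$ these reduce to Definition~\ref{def:safe}, so our lower bounds apply to them as well.

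Let $\lambda$ be the security parameter. {\em Efficient} adversaries and mechanisms are circuit families of size $\poly(\lambda)$, and $\approx$ denotes indistinguishability by such families. An {\em indistinguishability obfuscator} \citep{BGIRSVY12} is a randomized polynomial-time algorithm $\Obf$ that always preserves the function computed by a circuit, and satisfies $\Obf(P)\approx\Obf(P')$ for equivalent circuits of equal size. See \citet{JLS21} for a construction.

\begin{assumption}\label{asm}
One-way functions and iO for all circuits exist, secure against polynomial-size circuits.
\end{assumption}

One-way functions give pseudorandom generators and {\em puncturable} pseudorandom functions $F_K$; see \citet{SW14}. A key punctured at $h$ evaluates $F_K$ everywhere except at $h$, and $F_K(h)$ remains pseudorandom given that key.

\paragraph{Notations.} For random circuits, $P\simeq P'$ means that $\Obf(P)\approx\Obf(P')$ when both are padded to the same sufficiently large polynomial size. The required padding will depend only on size bounds, and never on the distinguisher or on hardwired values. Since distinguishers are non-uniform, indistinguishability for every fixing of some variables implies indistinguishability when they are random, even if they are revealed. We take $\lambda$ to be sufficiently large throughout. Inner products are unnormalized, and treat the bits $0,1$ as $-1,+1$.

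\begin{theorem}[\citet{BCP14,BPW16}]\label{thm:point}
Under Assumption~\ref{asm}, let $u$ be a uniform string of length between $\lambda$ and $\poly(\lambda)$, and let $\mathbf 1_u$ accept only $u$. Then $\mathbf 1_u\simeq\mathbf 0$, where $\mathbf 0$ rejects every input.
\end{theorem}

This combines two results. \citet{BPW16} construct, under Assumption~\ref{asm}, a keyed one-way function $f$ that is injective with overwhelming probability. \citet{BCP14} show that if two circuits differ on one input, then a distinguisher for their padded obfuscations yields an efficient algorithm that finds this input from the two circuits. For the circuits $[f(\cdot)=f(u)]$ and $\mathbf 0$, that algorithm would invert $f$.

\section{An analogue of Hoeffding's inequality for obfuscated programs}\label{sec:hoeffding}

We consider programs that ignore their secrets unless some sum is unusually large.

\begin{definition}\label{def:guarded}
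A {\em guarded program} consists of independent random strings $r=(r_1,\dots,r_\ell)$, called secrets, a circuit $P(r,v)$, a default circuit $P_0(v)$, and a circuit computing rational scores $\phi_{j,g}(v,r_g)\in[-1,1]$ for $j\in[J]$ and $g\in[\ell]$. Test $j$ {\em fires} on $(r,v)$ if
$$\sum_{g=1}^{\ell}\phi_{j,g}(v,r_g)\ge\lambda^4\sqrt\ell.$$
We require the following.
\begin{enumerate}
\item For all $v,j,g$ we have $\E_{r_g}[\phi_{j,g}(v,r_g)]=0$.
\item For all $v$ and all $r$ in the support, if no test fires then $P(r,v)=P_0(v)$.
\end{enumerate}
Its {\em size} is the maximum of $\ell$, $J$, the lengths of $r$ and $v$, and the sizes of the circuits.
\end{definition}

By Hoeffding's inequality, $P(r,\cdot)$ and $P_0$ are indistinguishable as oracles. We show that their obfuscations are indistinguishable too.

\begin{theorem}\label{thm:hoeffding}
Under Assumption~\ref{asm}, for every polynomial $B$, every family of guarded programs of size at most $B(\lambda)$ satisfies $P(r,\cdot)\simeq P_0$.
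\end{theorem}

The proof uses the codes of \citet{PV05}, as analyzed by \citet{GUV09}. We state what we need now, and include its short proof at the end of the section.

\begin{claim}\label{claim:pv}
Let $s\ge1$ be a constant integer, and let $\F$ be a field of characteristic two and size $\poly(\lambda)$. There are efficiently computable maps $c_b:\F^\lambda\to\F^s$, for $b\in\F$, with the following property. Given $L\subseteq\F^s$ with $|L|<\lambda^s$, a polynomial-size circuit outputs a list containing every $u$ for which $c_b(u)\in L$ for at least $\lambda^3$ values of $b$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
We prove by induction on the constant $e\ge0$ that the theorem holds, for every $B$, when $\ell<\lambda^{8+e}$. Put $\theta=\lambda^4\sqrt\ell$. If $\ell<\lambda^8$ then $\theta>\ell$, so no test ever fires and the two circuits are equivalent. This covers $e=0$, and lets us assume $\ell\ge\lambda^8$ in the inductive step.

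Let $m$ be the power of two in $[64\lambda^6,128\lambda^6)$, let $\F$ be the field of size $m$, and let $\ell'=\lceil\ell/m\rceil\le2\ell/m$. Add constant secrets with zero scores, keeping $\theta$ unchanged, so that the secrets are indexed by $[\ell']\times\F$. Draw uniform shifts $\pi\in\F^{\ell'}$, independently of $r$. They partition the indices into the {\em blocks}
$$\{(g,b+\pi_g):g\in[\ell']\},\qquad b\in\F.$$
For an input $v$, let $\Sigma_j$ be the sum of the scores of test $j$, and let $\Sigma_{j,b}$ be the part of this sum that comes from block $b$.

\paragraph{Step 1: Discarding unbalanced inputs.}
Fix $r$, and regard $\pi_1,\dots,\pi_{\ell'}$ as the secrets. For every pair $(j,b)$ define a new test with scores
$$\phi'_{(j,b),g}(v,\pi_g)=\frac12\Big(\phi_{j,(g,b+\pi_g)}(v,r_{g,b+\pi_g})-\frac1m\sum_{c\in\F}\phi_{j,(g,c)}(v,r_{g,c})\Big).$$
These scores lie in $[-1,1]$ and have mean zero over $\pi_g$. Call $v$ {\em balanced} if none of the new tests fires, that is, if
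\begin{equation}\label{eq:balanced}
\Sigma_{j,b}<\Sigma_j/m+2\lambda^4\sqrt{\ell'}\qquad\text{for all }j,b.
\end{equation}
Let $P_1(r,\pi,v)$ equal $P(r,v)$ on balanced inputs, and $P_0(v)$ on all others. For our fixed $r$, this is a guarded program of polynomial size with secrets $\pi$ and {\em default circuit $P(r,\cdot)$}. It has $\ell'\le\ell/\lambda$ secrets, so the induction hypothesis gives
\begin{equation}\label{eq:step1}
P(r,\cdot)\simeq P_1(r,\pi,\cdot).
\end{equation}

\paragraph{Step 2: The remaining deviations are spread out.}
Suppose that $P_1(r,\pi,v)\ne P_0(v)$. Then $v$ is balanced and $\Sigma_j\ge\theta$ for some $j$. By~(\ref{eq:balanced}), every block satisfies
$$\Sigma_{j,b}<\Sigma_j/m+2\theta\sqrt{2/m}\le4\Sigma_j/\sqrt m.$$
Blocks with $\Sigma_{j,b}<\theta/(2m)$ contribute at most $\Sigma_j/2$ in total. Hence
\begin{equation}\label{eq:spread}
\big|\{b:\Sigma_{j,b}\ge\theta/(2m)\}\big|\ge\sqrt m/8\ge\lambda^3.
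\end{equation}

\paragraph{Step 3: Sampling the secrets through a code.}
Now fix $\pi$ and let $r$ be random. Choose a constant $s$ with $\lambda^s\ge B+\lambda$. For each $b\in\F$ and $\omega\in\F^s$, let $W_{b,\omega}$ be an independent sample of the secrets in block $b$. For $u\in\F^\lambda$, let $r(u)$ be the vector whose block $b$ is $W_{b,c_b(u)}$. For every $u$, the vector $r(u)$ has exactly the distribution of $r$. We may thus take $r=r(u)$ with $u$ uniform and independent of the table $W$, which has polynomial size.

Let $L(v)$ be the set of $\omega\in\F^s$ such that, for some $j$ and $b$, the scores of test $j$ on block $b$ sum to at least $\theta/(2m)$ when evaluated at $W_{b,\omega}$. For fixed $v$, Hoeffding's inequality gives
$$\Pr_W[\omega\in L(v)]\le Jm\exp\Big(-\frac{\theta^2}{8m^2\ell'}\Big)\le Jm\exp\Big(-\frac{\lambda^8}{16m}\Big)\le\frac1{2m^s}.$$
These events are independent for different $\omega$. So $|L(v)|\ge\lambda^s$ with probability at most $\binom{m^s}{\lambda^s}(2m^s)^{-\lambda^s}\le2^{-B-\lambda}$. There are at most $2^B$ inputs. Therefore, except with probability $2^{-\lambda}$ over $W$, we have $|L(v)|<\lambda^s$ for {\em every} $v$. Fix such a table. The point $u$ is still uniform.

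\paragraph{Step 4: Erasing the point.}
Given a circuit $U$ on $\F^\lambda$, define $P_2[U](v)$ as follows. Compute $L(v)$ and apply Claim~\ref{claim:pv}. If $U$ accepts an element $u'$ of the resulting list, output $P_1(r(u'),\pi,v)$. Otherwise output $P_0(v)$. Apart from $U$, this circuit does not depend on $u$.

The circuit $P_2[\Obf(\mathbf 1_u)]$ is equivalent to $P_1(r(u),\pi,\cdot)$. This is clear on inputs whose list contains $u$. On any other input, $c_b(u)\in L(v)$ for fewer than $\lambda^3$ blocks, so~(\ref{eq:spread}) fails for every $j$ and both circuits output $P_0(v)$. Also, $P_2[\Obf(\mathbf 0)]$ is equivalent to $P_0$. By iO and Theorem~\ref{thm:point},
$$P_1(r(u),\pi,\cdot)\simeq P_2[\Obf(\mathbf 1_u)]\simeq P_2[\Obf(\mathbf 0)]\simeq P_0.$$
Averaging over $W$ and $\pi$, and combining with~(\ref{eq:step1}) averaged over $r$, completes the inductive step. The induction has constant depth, so all circuits have polynomial size.
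\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:pv}]
Fix an irreducible $E\in\F[Y]$ of degree $\lambda$, and view $u$ as a polynomial of degree less than $\lambda$. Let $u_i=u^{\lambda^i}\bmod E$ and $c_b(u)=(u_0(b),\dots,u_{s-1}(b))$. Since $|L|<\lambda^s$, linear algebra gives a nonzero $Q\in\F[Z_0,\dots,Z_{s-1}]$, of degree less than $\lambda$ in each variable, that vanishes on $L$.

The polynomial $Q(u_0(Y),\dots,u_{s-1}(Y))$ has degree less than $s\lambda^2\le\lambda^3$. If $c_b(u)\in L$ for $\lambda^3$ values of $b$, it is therefore zero. Then $u$ is a root, in the field $\F[Y]/E$, of $Q(Z,Z^\lambda,\dots,Z^{\lambda^{s-1}})$. This polynomial has degree less than $\lambda^s$, and it is nonzero because distinct monomials of $Q$ give distinct powers of $Z$. In characteristic two, Berlekamp's algorithm finds its roots in deterministic polynomial time.
\end{proof}

\section{A fingerprinting code whose decoder can be published}\label{sec:code}

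We next apply Theorem~\ref{thm:hoeffding} to a variant of the Tardos code. Its biases follow a Beta distribution, as in \citet{SU17}. Each codeword has an index $i$ and carries a $k$-bit string $w$, with one secret class of columns for each bit. \citet{LD26} use a related layout to obtain distributions of exponential support.

\begin{definition}[Codebook]\label{def:code}
Let $N,k,\ell$ be positive integers and let $a>0$ be rational. A {\em codebook} $C$ has $k\ell$ columns, indexed by $[\ell]\times\Z_k$, and is drawn as follows.
\begin{enumerate}
\item Independently for each column, draw $p\leftarrow\operatorname{Beta}(a,a)$. Fill that column of the $2N$ vectors $C_{i,b}$, for $i\in[N]$ and $b\in\{0,1\}$, with independent signs that equal $+1$ with probability $p$.
\item Draw independent uniform shifts $\pi_1,\dots,\pi_\ell\in\Z_k$. For $t\in\Z_k$, {\em class $t$} consists of the $\ell$ columns $(g,t+\pi_g)$.
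\end{enumerate}
For a {\em label} $(i,w)\in[N]\times\{0,1\}^{\Z_k}$, the codeword $x_{i,w}$ agrees with $C_{i,w[t]}$ on class $t$, for every $t$.
\end{definition}

All parameters are polynomially bounded in $\lambda$, and rationals have polynomial bit length. Given $n$ entries of a column, with average $\bar x$, every other entry of that column has mean
\begin{equation}\label{eq:shrink}
(1-\kappa)\bar x,\qquad\text{where}\quad\kappa=\frac{2a}{n+2a}.
\end{equation}
This is the usual Beta posterior. It also lets us sample $C$ entry by entry in polynomial time, up to a negligible statistical error that we ignore.

\begin{definition}[Decoders]
Fix a rational $\tau\in(0,1]$. On input $v\in\{\pm1\}^{k\ell}$, the circuit $\Dec_C$ finds the lexicographically first label maximizing $\ip{v}{x_{i,w}}$. It outputs this label and its codeword if the maximum is at least $\tau k\ell$, and $\bot$ otherwise. For a set $X$ of labelled codewords, $\Dec_X$ does the same with the maximum taken over $X$ only.
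\end{definition}

Although there are $N2^k$ labels, $\Dec_C$ has polynomial size, because for each $i$ the bits of $w$ can be optimized separately. The next lemma says that the holder of $X$ can simulate its obfuscation.

\begin{lemma}\label{lem:hide}
Suppose that Assumption~\ref{asm} holds and $\kappa\tau\sqrt\ell\ge4\lambda^4$. Fix $I\subseteq[N]$ of size $n\ge1$ and strings $(w_i)_{i\in I}$. Draw $C$, and let $X$ consist of the labelled codewords $x_i=x_{i,w_i}$ for $i\in I$. Then, with suitable polynomial padding,
$$(X,\Obf(\Dec_C))\approx(X,\Obf(\Dec_X)).$$
\end{lemma}

\begin{proof}
Condition on $X$, and let $\bar x$ be the average of its codewords. Let $r_g$ consist of $\pi_g$ and all entries of $C$ in the columns $\{g\}\times\Z_k$. The conditioning is a separate event for each $g$, so $r_1,\dots,r_\ell$ remain independent. Each $\pi_g$ also remains uniform. Indeed, whatever its value, $X$ shows $n$ distinct entries of each column, and the entries of a column are exchangeable.

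For an input $v$ define
$$s(i,t,b)=\sum_{g=1}^\ell v[g,t+\pi_g]\,C_{i,b}[g,t+\pi_g],\qquad\text{so that}\qquad\ip{v}{x_{i,w}}=\sum_{t}s(i,t,w[t]).$$
Call $(i,t,b)$ {\em used} if $i\in I$ and $b=w_i[t]$. The $g$th term of $s(i,t,b)$ depends only on $v$ and $r_g$. For a used triple, its conditional mean is $\frac1k\sum_c v[g,c]x_i[g,c]$. For an unused triple, by~(\ref{eq:shrink}), it is $\frac{1-\kappa}k\sum_c v[g,c]\bar x[g,c]$. Both are efficiently computable from $v$ and $X$.

For each triple introduce two tests, whose scores are $\pm\frac12$ times the difference between a term and its conditional mean. We show that they make $\Dec_C$ a guarded program with default $\Dec_X$. The lemma then follows from Theorem~\ref{thm:hoeffding}.

Suppose that no test fires on $v$. Put $\theta=\lambda^4\sqrt\ell$, $M_i=\ip{v}{x_i}$, and $M=\max\{\tau k\ell,\max_{i\in I}M_i\}$. Every $s(i,t,b)$ differs from its mean by less than $2\theta$. Moreover, $\ip{v}{\bar x}\le M$ and $\kappa M/k\ge\kappa\tau\ell\ge4\theta$. Therefore
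\begin{align*}
s(i,t,b)&>M_i/k-2\theta&&\text{for used triples,}\\
s(i,t,b)&<(1-\kappa)M/k+2\theta\le M/k-2\theta&&\text{for unused triples.}
\end{align*}
Consider a label $(i,w)$ outside $X$. If $i\notin I$, all its triples are unused, and $\ip{v}{x_{i,w}}<M$. If $i\in I$, then $w$ differs from $w_i$ in $f\ge1$ positions. Replacing $f$ used triples by unused ones gives
$$\ip{v}{x_{i,w}}<M_i-f\Big(\frac{M_i}k-2\theta\Big)+f\Big(\frac Mk-2\theta\Big)=\Big(1-\frac fk\Big)M_i+\frac fkM\le M.$$
So every label outside $X$ has value strictly below $M$. If some $M_i$ is at least $\tau k\ell$, then all maximizers lie in $X$. Otherwise both decoders output $\bot$. In either case $\Dec_C(v)=\Dec_X(v)$.
\end{proof}

In particular, public tracing is compatible with the quadratic length of \citet{Tardos03}, up to a fixed polynomial in $\lambda$.

\begin{corollary}
Under Assumption~\ref{asm}, for $2\le n\le N\le\poly(\lambda)$ there is a binary code for $N$ users, of length $O(\lambda^8n^2\log^2n)$, with a public tracing circuit. Let a nonempty coalition of at most $n$ users, fixed in advance, efficiently compute a word from its codewords and this circuit. Except with negligible probability, if the word agrees with the coalition on all its unanimous columns, it is traced to a member.
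\end{corollary}

\begin{proof}
Take $k=1$, $\tau=1/4$, $a=1/\lceil4+4\ln n\rceil$, and $\ell=\lceil256\lambda^8/\kappa^2\rceil$. Give $x_{i,0}$ to user $i$ and publish $\Obf(\Dec_C)$. Smaller coalitions only increase $\kappa$, so Lemma~\ref{lem:hide} lets us replace the decoder by $\Dec_X$. A column is not unanimous with probability at most $\sum_{j=1}^{n-1}a/(j+2a)\le1/4$. With overwhelming probability, at least $5\ell/8$ columns are thus unanimous. A word that agrees with them has inner product at least $\ell/4$ with every member, so $\Dec_X$ outputs a member.
\end{proof}

\section{The cost of efficient extraction safety}\label{sec:main}

Fix polynomially bounded integers $N\ge n$, $k\ge\lambda$, $\ell$, and $d$, and a rational $\alpha$, such that
\begin{equation}\label{eq:params}
n^{-1/2}\le\alpha\le\frac1{18},\qquad\ell\ge(1300\lambda^4\alpha n)^2,\qquad2\lambda\le d-k\ell\le3\lambda.
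\end{equation}
We use codebooks with $a=\lfloor(18\alpha)^{-2}\rfloor\ge1$ and $\tau=\alpha$. Then $1/\kappa=1+n/(2a)\le325\alpha^2n$, so Lemma~\ref{lem:hide} applies.

For a header $h$ and a codebook $C$, let $\Nature_{h,C}$ be the following distribution of datasets. Draw $n$ indices from $[N]$ without replacement, draw an independent uniform string $w_i$ for each, and output the rows $(h,x_{i,w_i})$.

\subsection{Extracting a row from every efficient mechanism}

The obfuscated decoder is too long to fit in a header. We therefore publish one program that serves all codebooks, and let the header select among them. This step uses the punctured programming method of \citet{SW14}.

\begin{definition}[The prior and the attacker]\label{def:setup}
Let $G:\{0,1\}^\lambda\to\{0,1\}^{d-k\ell}$ be a pseudorandom generator. The setup draws a puncturable key $K$. Let $C^h$ be the codebook sampled with coins $F_K(h)$. The public parameters $\pp$ are obfuscations of the two suitably padded circuits
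$$\mathsf{Sample}(\zeta)=\big(G(\zeta),C^{G(\zeta)}\big)\qquad\text{and}\qquad\mathsf{Extract}(h,v)=\Dec_{C^h}(v).$$
The prior $\Prior_\pp$ runs $\mathsf{Sample}$ on a uniform seed $\zeta$ to obtain $(h,C)$, and returns $\Nature_{h,C}$. The attacker $\A_\pp$ rounds the release to a binary string $(h,v)$. It outputs $h$ followed by the codeword returned by $\mathsf{Extract}(h,v)$, or the zero row if none is returned.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} and~(\ref{eq:params}) hold. Draw $\pp$, then $\Nature\leftarrow\Prior_\pp$, and then $S\leftarrow\Nature$.
\begin{enumerate}
\item For every efficient $\M$, the release $y\leftarrow\M(\pp,S)$ satisfies
$$\Pr[\,y\text{ is $\alpha$-accurate and }\A_\pp(y)\notin S\,]\le\negl(\lambda).$$
\item Except with negligible probability, $\Nature$ has the following two properties. Each row has min-entropy at least $k$ given any value of the other rows. Every $z\in\{0,1\}^d$ satisfies $\Pr_{T\leftarrow\Nature}[R_{1/25}(T,z)=1]\le ne^{-k/18}$.
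\end{enumerate}
Consequently, let $\M$ be efficient and $\alpha$-accurate with probability at least $2/3$ under each $\Prior_\pp$. For all but a negligible fraction of $\pp$, the mechanism $\M(\pp,\cdot)$ is not $(\eps,1/2)$-safe for any $\eps=O(\log\lambda)$, even for the pair $(R_0,R_{1/25})$.
\end{theorem}

We need two statistical facts, whose proof we postpone. Call a codebook {\em separated} if every two of its $2N$ vectors differ in at least $\ell/4$ columns of every class.

\begin{claim}\label{claim:stat}
Draw $C$ and $X$ as in Lemma~\ref{lem:hide}. Except with negligible probability,
\begin{enumerate}
\item $\Dec_X(v)\ne\bot$ whenever $v$ is the rounding of an $\alpha$-accurate release for the codewords of $X$;
\item $C$ is separated.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Nature=\Nature_{h,C}$. We change the distribution of $(\pp,h,C)$ in three indistinguishable steps.
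\begin{enumerate}
\item Draw $h$ uniformly, keeping $C=C^h$. This uses the security of $G$.
\item Give both circuits the key punctured at $h$, and let $\mathsf{Extract}$ answer inputs with header $h$ by a hardwired circuit $D=\Obf(\Dec_C)$. Unless $h$ is in the image of $G$, which has probability at most $2^{-\lambda}$, neither function changes. This uses iO.
\item Sample $C$ with fresh coins in place of $F_K(h)$. This uses pseudorandomness at the punctured point.
\end{enumerate}
Now $C$ is a truly random codebook, and $\pp$ is generated efficiently from $h$ and $D$ alone.

The event in Part~1 can be tested efficiently given $(\pp,h,C)$, by sampling $S$ and running $\M$. So its probability changes negligibly. In the final experiment, let $X$ be the labelled codewords of $S$. The labels are independent of $C$, and the event can be tested from $h$, $X$, and $D$. By Lemma~\ref{lem:hide}, we may also replace $D$ by $\Obf(\Dec_X)$. An accurate release rounds to the correct header, since $\alpha<1/2$. By Claim~\ref{claim:stat}, except with negligible probability $\Dec_X$ then returns a codeword, which by definition belongs to $X$. This proves Part~1.

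Separation is efficiently testable, so the real codebook is also separated with overwhelming probability. In that case all codewords are distinct. Given its index and the other rows, a row is then uniform over $2^k$ values, which gives the entropy bound.

Next fix $z$ and an index $i$. In each class, at least one of $C_{i,0},C_{i,1}$ differs from $z$ in at least $\ell/8$ columns. By Hoeffding's inequality, except with probability $e^{-k/18}$, a uniform $w$ selects such a vector in at least $k/3$ classes. The row is then at distance at least $k\ell/24>d/25$ from $z$. A union bound over the rows of $T$ proves Part~2.

Finally, by Markov's inequality, for all but a negligible fraction of $\pp$ both failure probabilities remain negligible conditioned on $\pp$. For those $\pp$, the left probability in Definition~\ref{def:safe} is at least $2/3-\negl(\lambda)$ and the right one is negligible.
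\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:stat}]
For a column with bias $p$, put $\mu=2p-1$. The Beta moments are $\E\mu^2=\frac1{2a+1}$ and $\E\mu^4=\frac3{(2a+1)(2a+3)}$. By the inequalities of Jensen and H\"older, the average $\bar x[c]$ of $X$ in any column $c$ satisfies
$$\E|\bar x[c]|\ge\E|\mu|\ge\frac{(\E\mu^2)^{3/2}}{(\E\mu^4)^{1/2}}\ge\frac1{\sqrt{3(2a+1)}}\ge\frac1{3\sqrt a}\ge6\alpha.$$
The columns of $X$ are independent and $\alpha^2\ell\ge\lambda^8$. By Hoeffding's inequality, $\|\bar x\|_1\ge5\alpha k\ell$ with overwhelming probability. The rounding $v$ of an accurate release can disagree with the sign of $\bar x[c]$ only if $|\bar x[c]|\le2\alpha$. Thus $v[c]\bar x[c]\ge|\bar x[c]|-4\alpha$ in every column, and $\ip{v}{\bar x}\ge\alpha k\ell=\tau k\ell$. Some codeword of $X$ therefore reaches the threshold.

For separation, two entries of a column differ with probability $a/(2a+1)\ge1/3$, independently across columns. So $C$ fails to be separated with probability at most $4N^2k\,e^{-\ell/72}$.
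\end{proof}

To obtain the range in Theorem~\ref{thm:intro}, take $k=\lambda=\lfloor d^{\eta/5}\rfloor$ and $\ell=\lfloor d/\lambda\rfloor-2$. Then $n\le d$, and $(1300\lambda^4\alpha n)^2\le1300^2d/\lambda^2\le\ell$ for large $d$. For general $k$, condition~(\ref{eq:params}) allows $n$ up to $\Omega(\sqrt{d/k}/(\lambda^4\alpha))$.

\begin{remark}
The theorem allows $N=n$. Every index is then present in every dataset, and all that is left to recover is a row's private string. At the other extreme, for $N=n^3$ the dataset is within statistical distance $1/n$ of an i.i.d.\ sample. For $\alpha=1/18$ the biases are uniform, so the codewords drawn from a truly random codebook are distributed exactly as a dataset under the Tardos prior.
\end{remark}

\subsection{Two safe mechanisms}

We first show that the obstacle in Theorem~\ref{thm:main} is computational.

\begin{lemma}\label{lem:slow}
For every $\pp$ there is a mechanism, running in time $2^\lambda\poly(\lambda)$, that is $\alpha$-accurate on every input and is $(0,4de^{-2\alpha^2n})$-safe under $\Prior_\pp$ for every relation.
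\end{lemma}

\begin{proof}
The mechanism reads $h$ from the first row, searches for $\zeta$ with $G(\zeta)=h$, and runs $\mathsf{Sample}(\zeta)$. This recovers $\Nature$. It then computes $y^*=\E_{T\leftarrow\Nature}[\Avg(T)]$, which consists of $h$ and the average of the $2N$ vectors of the codebook. It outputs $y^*$ if this is $\alpha$-accurate. Otherwise, or if the search fails, it outputs $\Avg(S)$.

Hoeffding's bound applies to each column of $S$.\footnote{Let $\psi_i$ be the moment generating function of the entry of a row with index $i$. That of the column sum is the average of $\prod_{i\in I}\psi_i$ over sets $I$ of size $n$. By Maclaurin's inequality this is at most $(\frac1N\sum_i\psi_i)^n$, its value for independent indices.} So the output differs from $y^*$ with probability at most $2de^{-2\alpha^2n}$. Since $y^*$ depends only on $\Nature$, the pairs $(S,y^*)$ and $(T,y^*)$ have the same distribution. Replacing the release by $y^*$ thus makes the two probabilities in Definition~\ref{def:safe} equal, and changes each by at most $2de^{-2\alpha^2n}$.
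\end{proof}

Next we show that the range of $n$ cannot be much improved. This is a standard consequence of R\'enyi differential privacy \citep{BCH22}, and is the Gaussian counterpart of the noisy-average argument of \citet{KMNS25}.

\begin{lemma}\label{lem:gauss}
Suppose that each row has min-entropy at least $k$ given any value of $\Nature$ and of the other rows. If $n\ge\sqrt{6d\ln(2d/\beta)/k}\,/\alpha$, then an efficient mechanism is $\alpha$-accurate with probability at least $1-\beta$ and is $(0,n2^{-k/4})$-safe for $R_0$.
\end{lemma}

\begin{proof}
Add independent Gaussian noise of variance $\sigma^2=\alpha^2/(2\ln(2d/\beta))$ to each average, and clip to $[0,1]$. Accuracy follows from a union bound.

Fix $\Nature$ and all rows but one, denoted $x$. Compare with the experiment in which $x$ is replaced by zeros when computing the average. There the attacker outputs $x$ with probability at most $2^{-k}$, and the likelihood ratio of the real experiment has second moment at most $\exp(d/(n\sigma)^2)\le e^{k/3}\le2^{k/2}$. By Cauchy--Schwarz, the attacker outputs $x$ in the real experiment with probability at most $2^{-k/4}$. Now sum over the rows.
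\end{proof}

\subsection{Removing the setup}

In Theorem~\ref{thm:main}, a mechanism with $K$ hardwired could compute $y^*$ efficiently. We can rule out all such advice by placing a fresh decoder in the header, at the price of the exponent.

\begin{theorem}\label{thm:nosetup}
Under Assumption~\ref{asm}, there are a constant $c>0$, a polynomial-time samplable prior on datasets of $n=\lambda\ge d^c$ rows, and a polynomial-time attacker $\A$ with the following properties.
\begin{enumerate}
\item For every efficient mechanism, the probability that its release $y$ is $\frac1{18}$-accurate and $\A(y)\notin S$ is negligible. So is the probability that $\A(y)\in T$.
\item An inefficient mechanism is always $\frac1{18}$-accurate and is $(0,\negl(\lambda))$-safe for every relation.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N=n=k=\lambda$, $\alpha=1/18$, and $\ell=\lceil(1300\lambda^4\alpha n)^2\rceil$. The prior draws a codebook $C$ and returns $\Nature_{h,C}$, where $h$ is a fixed-length description of $\Obf(\Dec_C)$. Thus $d=|h|+k\ell=\poly(\lambda)$. The attacker rounds the release to $(h,v)$, runs the circuit $h$ on $v$, and outputs $h$ followed by the resulting codeword.

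By Lemma~\ref{lem:hide} we may replace the header by $\Obf(\Dec_X)$, and Claim~\ref{claim:stat} then gives the first assertion. When $C$ is separated, any fixed row belongs to $T$ with probability at most $n2^{-k}$, which gives the second.

When $C$ is separated, every codeword also decodes to itself. An inefficient mechanism can therefore list all codewords by evaluating $h$ on every input, and average them to obtain $y^*$. The rest of the proof of Lemma~\ref{lem:slow} applies, with an additional negligible error for codebooks that are not separated.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Balle et~al.(2022)]{BCH22}
B.~Balle, G.~Cherubin, and J.~Hayes. Reconstructing training data with informed adversaries. In {\em IEEE S\&P}, 2022.

\bibitem[Barak et~al.(2012)]{BGIRSVY12}
B.~Barak, O.~Goldreich, R.~Impagliazzo, S.~Rudich, A.~Sahai, S.~Vadhan, and K.~Yang. On the (im)possibility of obfuscating programs. {\em J.~ACM}, 2012.

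\bibitem[Bitansky et~al.(2014)]{BCKP14}
N.~Bitansky, R.~Canetti, Y.~T. Kalai, and O.~Paneth. On virtual grey box obfuscation for general circuits. In {\em CRYPTO}, 2014.

\bibitem[Bitansky et~al.(2016)]{BPW16}
N.~Bitansky, O.~Paneth, and D.~Wichs. Perfect structure on the edge of chaos. In {\em TCC}, 2016.

\bibitem[Boneh and Shaw(1998)]{BS98}
D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data. {\em IEEE Trans. Inf. Theory}, 1998.

\bibitem[Boneh and Zhandry(2014)]{BZ14}
D.~Boneh and M.~Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. In {\em CRYPTO}, 2014.

\bibitem[Boyle et~al.(2014)]{BCP14}
E.~Boyle, K.-M. Chung, and R.~Pass. On extractability obfuscation. In {\em TCC}, 2014.

\bibitem[Bun et~al.(2014)]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In {\em STOC}, 2014.

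\bibitem[Chor et~al.(1994)]{CFN94}
B.~Chor, A.~Fiat, and M.~Naor. Tracing traitors. In {\em CRYPTO}, 1994.

\bibitem[Cohen et~al.(2025)]{CKMMNST25}
E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, U.~Stemmer, and E.~Tsfadia. Data reconstruction: When you see it and when you don't. In {\em ITCS}, 2025.

\bibitem[Dodis and Smith(2005)]{DS05}
Y.~Dodis and A.~Smith. Correcting errors without leaking partial information. In {\em STOC}, 2005.

\bibitem[Dwork et~al.(2009)]{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release. In {\em STOC}, 2009.

\bibitem[Dwork et~al.(2015)]{DSSUV15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In {\em FOCS}, 2015.

\bibitem[Guruswami and Rudra(2008)]{GR08}
V.~Guruswami and A.~Rudra. Explicit codes achieving list decoding capacity. {\em IEEE Trans. Inf. Theory}, 2008.

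\bibitem[Guruswami et~al.(2009)]{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. {\em J.~ACM}, 2009.

\bibitem[Haghifam et~al.(2025)]{HSU25}
M.~Haghifam, A.~Smith, and J.~Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

\bibitem[Jain et~al.(2021)]{JLS21}
A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. In {\em STOC}, 2021.

\bibitem[Kaplan et~al.(2025)]{KMNS25}
H.~Kaplan, Y.~Mansour, K.~Nissim, and U.~Stemmer. Bayesian perspective on memorization and reconstruction. arXiv:2505.23658, 2025.

\bibitem[Levi and Dagan(2026)]{LD26}
A.~Levi and Y.~Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.

\bibitem[Lipton(1994)]{Lipton94}
R.~Lipton. A new approach to information theory. In {\em STACS}, 1994.

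\bibitem[Nissim et~al.(2023)]{NST23}
K.~Nissim, U.~Stemmer, and E.~Tsfadia. Adaptive data analysis in a balanced adversarial model. In {\em NeurIPS}, 2023.

\bibitem[Parvaresh and Vardy(2005)]{PV05}
F.~Parvaresh and A.~Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. In {\em FOCS}, 2005.

\bibitem[Sahai and Waters(2014)]{SW14}
A.~Sahai and B.~Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. In {\em STOC}, 2014.

\bibitem[Steinke and Ullman(2017)]{SU17}
T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In {\em FOCS}, 2017.

\bibitem[Tardos(2003)]{Tardos03}
G.~Tardos. Optimal probabilistic fingerprint codes. In {\em STOC}, 2003.

\bibitem[Ullman and Vadhan(2011)]{UV11}
J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. In {\em TCC}, 2011.

\bibitem[Wichs and Zirdelis(2017)]{WZ17}
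D.~Wichs and G.~Zirdelis. Obfuscating compute-and-compare programs under LWE. In {\em FOCS}, 2017.

\end{thebibliography}

\end{document}
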